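\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\setlength{\baselineskip}{15pt}

\begin{center}
{\large\bf Exact random number generation from $dF/dX=J(F)$: optimal cost for unimodal distributions with known mode, and a smoothness threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Running Title:} Exact generation from a differential equation.

\begin{center}
{\bf Summary}
\end{center}

The S-distribution and its relatives specify a density $f$ through an equation $dF/dX=J(F)$ for the cumulative. They are usually simulated by first solving that equation. We determine what exact simulation costs when only values of $J$ are available. Real arithmetic is taken to be exact, and the cost is the expected number of evaluations of $J$. We construct one generator that is exact for every unimodal density, provided that the initial condition is given at the mode. No smoothness is required. Place the mode at the origin and suppose that $\E\log\{\sup f/f(2X)\}\le\lambda$, with $\lambda\ge1$. Then the generator returns $m$ independent variates at a cost of order at most $m\log\{1+(\lambda/m)^{1/3}\}$. For every $m$ and every $\lambda$ above an absolute constant, this order is optimal in the worst case. Thus one variate costs $\log\lambda$ and a large sample costs $m^{2/3}\lambda^{1/3}$, up to constants. We then drop unimodality and consider $J(F)=F(1-F)a(F)$, where $1/2\le a\le2$ and $a$ is H\"older continuous with exponent $s\le1$ and constant one. Exact generation with bounded expected cost is possible on this class if and only if $s>(\sqrt{17}-1)/4$.

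\section{Introduction}

A Monte-Carlo study often needs distributions whose skewness and tails can be varied freely. A convenient way to obtain them is to prescribe the density at each value of the cumulative:
\begin{equation}\label{ode}
\frac{dF}{dX}=J(F),\qquad F(0)=F_0 .
\end{equation}
Here $J$ is the density-quantile function of {\sc Parzen} (1979). The choice $J(F)=\alpha(F^g-F^h)$, with $\alpha>0$ and $h>g$, is the S-distribution ({\sc Voit}, 1992; {\sc Aksenov} and {\sc Savageau}, 2001). Other choices give wider families ({\sc Mui\~no} et al., 2006). Any positive unimodal $J$ defines a unimodal distribution, and no normalizing constant is needed.

The difficulty is that (\ref{ode}) gives neither the density at a prescribed point nor the quantiles. {\sc Voit} and {\sc Schwacke} (2000) therefore generated S-distributed numbers from a rational approximation of the quantile function. {\sc Hern\'andez-Bermejo} and {\sc Sorribas} (2001) expressed that function through Lerch's transcendent. They regarded the differential equation as the price of flexibility, and their formula reduces that price for one special $J$. The general questions remain. Can one sample exactly from (\ref{ode}) without solving it, and how many evaluations of $J$ does this take?

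The usual automatic generators assume that the density, or a quantity such as the hazard rate, can be evaluated at a given $X$ ({\sc Devroye}, 1986; {\sc H\"ormann} et al., 2004). The same kind of access underlies the sharp bounds of {\sc Chewi} et al.\ (2021) for rejection envelopes under shape constraints. The closest general tool for our problem is the series method ({\sc Devroye}, 1986), which refines rigorous bounds on the density until a rejection decision is certain. For unimodal $J$ its expected cost can be infinite, as we shall see. The reason is that $n$ values determine the integral of a monotone function only to order $1/n$. Randomized quadrature reaches $n^{-3/2}$ for monotone functions ({\sc Novak}, 1992) and $n^{-s-1/2}$ for H\"older functions ({\sc Bakhvalov}, 1959). However, decisions based on it are sometimes wrong, so the resulting sample is biased.

We remove this bias with a Bernoulli factory, that is, a procedure that turns coins of unknown bias into coins of a related bias ({\sc Keane} and {\sc O'Brien}, 1994; {\sc Nacu} and {\sc Peres}, 2005; {\sc Huber}, 2016). The use of factories and of randomized telescoping sums for exact simulation and unbiased estimation is well established ({\sc {\L}atuszy\'nski} et al., 2011; {\sc Rhee} and {\sc Glynn}, 2015; {\sc Paes Leme} and {\sc Niazadeh}, 2026). In our problem the unbiased acceptance weights can be negative, and no envelope or positive lower bound for the density is supplied. The main construction adds a small surplus near the graph of the density and withdraws exactly the same amount at a lower height.

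This gives the optimal cost, up to constants, for unimodal distributions with the initial condition at the mode. The result is sharp jointly in the sample size and in a scale-free measure of steepness, once that measure exceeds an absolute constant (Theorem~\ref{main}). For bounded H\"older perturbations of the logistic equation we find the exact smoothness needed for bounded expected cost (Theorem~\ref{holder}). We know of no earlier bounds of either kind for equation (\ref{ode}).

\section{Exact generation from the differential equation}

Let $J:(0,1)\to(0,\infty)$. The distribution defined by (\ref{ode}) is that of
\[
X=\int_{F_0}^{U}\frac{du}{J(u)},\qquad U\mbox{ uniform on }(0,1).
\]
Its density is $f=J\circ F$ in the interior of the support and zero outside it.

A {\em generator} is a randomized algorithm that is told $m$ and $F_0$ and may evaluate $J$ at points of its choice. It is {\em exact} on a class if, for every $J$ in the class, it stops almost surely and returns $m$ independent variates with density $f$. We write $N$ for the total number of evaluations, including any set-up. Our generators use uniform random numbers and exact operations with real numbers and elementary functions. The lower bounds allow arbitrary computations between evaluations.

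We call $J$ {\em unimodal} if it is nondecreasing on $(0,F_0)$ and nonincreasing on $(F_0,1)$, where $0\le F_0\le1$. This includes the convention that the initial condition is at the mode. Every absolutely continuous unimodal distribution with mode zero arises in this way. Put
\[
\Lambda(J)=\E\log\frac{\sup f}{f(2X)},\qquad
\Psi(m,\lambda)=m\log\left\{1+(\lambda/m)^{1/3}\right\}.
\]
The quantity $\Lambda$ does not depend on scale. It equals 2 for the normal and exponential distributions. It is large when the density spreads over many scales or falls abruptly, and it may be infinite. For all positive real arguments, up to absolute constants,
\begin{equation}\label{psi}
\Psi(m,\lambda)\asymp
\begin{cases} m\{1+\log(\lambda/m)\}, & m\le\lambda,\\ m^{2/3}\lambda^{1/3}, & m\ge\lambda.\end{cases}
\end{equation}

\begin{theorem}\label{main}
There are absolute constants $c,C,\lambda_0>0$ with the following properties.
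\begin{itemize}
\item[(a)] One generator is exact for all unimodal $J$, and it satisfies $\E N\le C\,\Psi(m,1+\Lambda(J))$ for every $m\ge1$.
\item[(b)] Let $m\ge1$ and $\lambda\ge\lambda_0$. Every generator that is exact for all unimodal $J$ with $\Lambda(J)\le\lambda$ has $\E N\ge c\,\Psi(m,\lambda)$ for one such $J$.
\item[(c)] Every generator that is exact for all unimodal $J$ has $\E N=\infty$ for some unimodal $J$ with $\Lambda(J)=\infty$.
\end{itemize}
\end{theorem}

For $0<s\le1$, let $\mathcal H_s$ consist of the equations with $F_0=1/2$ and
\[
J(u)=u(1-u)a(u),\qquad \tfrac12\le a\le2,\qquad |a(u)-a(v)|\le|u-v|^s .
\]
The choice $a=1$ is the logistic distribution, an S-distribution with $g=1$ and $h=2$.

\begin{theorem}\label{holder}
Let $m=1$ and $0<s\le1$. There is a generator that is exact on $\mathcal H_s$ and has $\sup_{J\in\mathcal H_s}\E N<\infty$ if and only if
\[
s>s_*=\frac{\sqrt{17}-1}{4}=0.7807\ldots
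\]
\end{theorem}

In the proofs, $c$ and $C$ denote positive constants that may change from line to line. They are absolute in the proof of Theorem~\ref{main} and may depend on $s$ in that of Theorem~\ref{holder}.

\subsection{Removing the error of a randomized test}

We use the following result ({\sc Huber}, 2016, Theorem 1). Let $K>1$ and $0<\epsilon<1$ be known, and suppose that $Kv\le1-\epsilon$. Then a coin with success probability $Kv$ can be produced from independent coins with unknown success probability $v$, using at most $9.5K/\epsilon$ of them on average. The next lemma combines this with the power series technique of {\sc Nacu} and {\sc Peres} (2005).

\begin{lemma}\label{debias}
Suppose that independent runs of a test return an unknown $I\in\{0,1\}$ with the same unknown error probability, at most $1/32$. For every integer $r\ge1$ one can produce $Z$ with
\begin{equation}\label{Z}
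\E Z=I,\qquad -4^{-r}\le Z\le1+4^{-r},
\end{equation}
using at most $Cr$ runs on average.
\end{lemma}

\begin{proof}
Let $p$ be the probability that a run returns 1, and let $v=p(1-p)\le1/32$. Let $\pi_j$ be the probability that the majority of $2j+1$ runs is 1. Conditioning on the first $2j-1$ runs gives $\pi_j-\pi_{j-1}=\binom{2j-1}{j}v^j(2p-1)$. Since $\pi_j\to I$,
\[
I=\pi_r+(2p-1)\sum_{j>r}c_j(16v)^j,\qquad c_j=\binom{2j-1}{j}16^{-j}.
\]
Here $c_{j+1}\le c_j/4$ and $\bar c=\sum_{j>r}c_j\le4^{-r}$. Two runs give a coin of probability $v$, so a coin of probability $16v\le1/2$ takes a bounded expected number of runs.

Choose $j>r$ with probability $c_j/\bar c$. Its mean is at most $r+2$. Using independent runs, form a majority $B$ of $2r+1$ runs, one further run $B'$, and a product $B''$ of $j$ coins of probability $16v$. Then $Z=B+\bar c\,(2B'-1)B''$ satisfies (\ref{Z}).
\end{proof}

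By Wald's identity, the expected cost of $Z$ is at most $Cr$ times that of one run. We need a better dependence on $r$, and obtain it by sharing work between runs. We say that an unknown number $\theta$ {\em has tables} if two conditions hold for every real $n\ge1$. First, at most $Cn$ evaluations, called table $n$, give an interval of length at most $1/n$ that contains $\theta$. Second, once this table is known, one more evaluation gives a new independent unbiased estimate of $\theta$ lying in that interval.

\begin{lemma}\label{sign}
Let $\theta\ne0$ have tables. Let $r\ge2$ be an integer, let $M\ge r$, and suppose that table $n_0=M^{2/3}r^{1/3}$ is already stored. One can produce $Z$ satisfying (\ref{Z}) with $I=\one\{\theta>0\}$. The expected cost is bounded by a finite function of $\theta$, $r$ and $M$ whose integral over $\theta$ is at most $C(r/M)^{1/3}$.
\end{lemma}

\begin{proof}
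If table $n_0$ shows the sign of $\theta$, return $I$. Otherwise $|\theta|\le1/n_0$. Let $\nu$ range over $n_0,2n_0,4n_0,\ldots$ and put $\omega(\nu)=1+|\log_2(\nu/M)|$. Then
\begin{equation}\label{geom}
\sum_\nu\omega(\nu)\min(\nu M^{-4/3},\nu^{-1/3})\le CM^{-1/3}.
\end{equation}

For $n\le\nu$ and $\kappa\ge1$, a {\em step} $(\nu,n,\kappa)$ averages $\lceil\kappa\nu^2/n^2\rceil$ estimates from table $n$. It is {\em decisive} if the average has modulus at least $1/\nu$. By the inequality of {\sc Hoeffding} (1963), a deviation of at least $t/\nu$ in a given direction has probability at most $e^{-2\kappa t^2}$. Hence a step is
\begin{itemize}
\item[(i)] decisive with the wrong sign with probability at most $e^{-2\kappa}$;
\item[(ii)] decisive with probability at most $2e^{-\kappa/2}$, if $|\theta|\le1/(2\nu)$;
\item[(iii)] not decisive with probability at most $Ce^{-\nu|\theta|}$.
\end{itemize}

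First make a pilot experiment. With $n(\nu)=r^{1/3}\max(M,\nu)^{2/3}\le\nu$, perform the steps $(\nu,n(\nu),r\omega(\nu))$ in turn until one is decisive, say at $\nu_*$. Step $\nu$ costs at most $C\Gamma(\nu)$, where $\Gamma(\nu)=r\omega(\nu)\nu^2/n(\nu)^2$. This includes the table, since a new one is needed only for $\nu>M$, and then $n(\nu)=r\nu^2/n(\nu)^2$. By (iii), step $\nu$ is reached with probability at most $Ce^{-\nu|\theta|/2}$. The resulting bound for the expected sum of the $\Gamma(\nu)$ has integral at most $C\sum_\nu\Gamma(\nu)/\nu$. By (\ref{geom}) this is at most $C(r/M)^{1/3}$.

Now let a run perform the steps $(\nu,\max\{n(\nu_*),\nu^{2/3}\},3\omega(\nu))$ for $\nu=\nu_*,2\nu_*,\ldots$ and report the sign at the first decisive step. Given the pilot, the runs are independent and identically distributed. By (i), each errs with probability at most $\sum_\nu e^{-6\omega(\nu)}<1/32$. Lemma~\ref{debias} therefore gives $Z$. Step $\nu$ of a run, including any new table, costs at most
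\[
C\omega(\nu)\min\{\nu^2/n(\nu_*)^2,\ \nu^{2/3}\}.
\]

If $|\theta|>1/(2\nu_*)$, step $2^i\nu_*$ is reached with probability at most $C\exp(-2^{i-2})$ and costs at most $C(1+i)4^i\Gamma(\nu_*)/r$. All the runs together then cost at most $C\Gamma(\nu_*)$ on average, which has already been bounded.

By (ii), the event $|\theta|\le1/(2\nu_*)$ has probability at most $Ce^{-r/2}$ for each $\theta$. On this event a run reaches step $\nu$ with probability at most $Ce^{-\nu|\theta|/2}$. Since $n(\nu_*)\ge M^{2/3}$, (\ref{geom}) bounds the integrated contribution of the runs by $Cre^{-r/2}M^{-1/3}$.
\end{proof}

\subsection{The unimodal case}

We prove Theorem~\ref{main}(a). It suffices to treat $F_0=0$, for the following reason. Assign each variate independently to the left or the right of the mode, with probabilities $F_0$ and $1-F_0$. After a reflection if necessary, each conditional distribution has a nonincreasing density, whose $J$ is obtained from the given one by rescaling. Put $\lambda=1+\Lambda(J)$. A side of probability $p$ has $1+\Lambda\le\lambda/p$. Since $\Psi$ is concave in its first argument, that side costs at most $C\Psi(pm,\lambda/p)$ on average. Finally, $p\log(1+t)\le\log(1+pt)$ gives $\Psi(pm,\lambda/p)\le\Psi(m,\lambda)$.

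From now on $J$ is nonincreasing. Set $J=\infty$ on $(-\infty,0]$ and $J=0$ on $[1,\infty)$. For $z>0$ put
\[
b(z)=\sup\{u:J(u)>z\},\qquad L(z)=\int_0^{b(z)}\frac{du}{J(u)} .
\]
Then $f(x)>z$ for $0<x<L(z)$, and $f(x)\le z$ for $x>L(z)$. Up to a null set, the region under the graph of $f$ is therefore $\{(x,z):0<x<L(z)\}$.

\subsubsection{Boxes covering the region}

For $k\in\mathbb Z$ let $y_k=2^{-k}$, $b_k=b(y_k)$ and $L_k=L(y_k)$. We call $y_k<z\le2y_k$ {\em band} $k$. Define
\[
\phi_k(u)=\begin{cases}y_k/J(u),&J(u)>y_k,\\0,&\mbox{otherwise},\end{cases}
\qquad w_k=\int\phi_k=y_kL_k,\qquad v_k=\int\phi_k^{1/2}.
\]
For fixed $u\in(0,1)$, the nonzero values $\phi_k(u)$ form a geometric sequence with ratio $1/2$ and first term below 1. Thus $\sum_k\phi_k(u)^{3/4}\le\sum_k\phi_k(u)^{1/2}\le4$.

Fix $k$. For $j\ge0$, let $\beta_j$ be the largest multiple of $2^{-j}$ with $J(\beta_j)>y_k$, so that $\beta_j\le b_k\le\beta_j+2^{-j}$. The rectangle with base $[\beta_j-2^{-j},\beta_j]$ and height $\phi_k(\beta_j-2^{-j})^{3/4}$ lies under the graph of $\phi_k^{3/4}$. Its area is at most $2^{-j}$. Let $t_k$ be the largest of these areas, and let $R_k$ be the first rectangle attaining it.

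If $b_k>0$, then $t_k>0$. Bisection finds $t_k$ and $R_k$ by stopping at the first depth $j$ at which the largest area seen is at least $2^{-j}$. Depth $j$ uses at most two evaluations, both at multiples of $2^{-j}$, and it is reached only if $t_k\le2^{1-j}$. On stopping we also know a point $\hat b_k\in[b_k,b_k+t_k]$.

For $0<u<b_k$, choose $j$ with $2^{1-j}\le b_k-u<2^{2-j}$. Then $u\le\beta_j-2^{-j}$, so $\phi_k(u)^{3/4}\le2^jt_k$. Therefore
\begin{equation}\label{decay}
\phi_k(u)\le\min\left\{1,\Big(\frac{4t_k}{b_k-u}\Big)^{4/3}\right\}.
\end{equation}
Integrating this bound, and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{tw}
w_k/16\le t_k\le\int\phi_k^{3/4}\le(v_kw_k)^{1/2}\le v_k,\qquad \sum_kt_k\le4 .
\end{equation}
It follows that the disjoint boxes $B_k=(0,16t_k/y_k)\times(y_k,2y_k]$ cover the region under the graph.

We can sample from the boxes without computing all of them. Draw $U$ and select $k$ with probability $\phi_k(U)^{3/4}/4$. Draw $V$ uniformly on $(0,\phi_k(U)^{3/4})$ and compute $R_k$. If $(U,V)\in R_k$, draw $(x,z)$ uniformly in $B_k$. In every other case, including that in which no $k$ is selected, the attempt fails. Box $k$ is used with probability $t_k/4$ and has area $16t_k$. Hence the proposed point has the constant subprobability density $1/64$ on $\bigcup_kB_k$.

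\subsubsection{Tables for one band}

Let $(x,z)\in B_k$ and $\phi=\phi_k\one\{J>z\}$, so that $\int\phi=y_kL(z)$. The function $\phi$ is nondecreasing until it drops to zero, and it vanishes beyond $\hat b_k$. Write $u=\hat b_k-t_k(\rho^{-6}-1)$ with $0<\rho\le1$. Then (\ref{decay}) gives $\phi(u)\le11\rho^8$.

Round $n$ up to an integer, and let table $n$ consist of the values of $J$ at the nodes $\rho=1/n,2/n,\ldots,1$. It depends on $k$ but not on $(x,z)$. It yields bounds $\phi^-\le\phi\le\phi^+$ as follows. Between adjacent nodes with $J>z$, use the values of $\phi$ at the nodes. Between adjacent nodes with $J\le z$, use zero. On the at most one remaining cell, and for $\rho<1/n$, use $0$ and $11\rho^8$.

Consider the cells in $\rho_l\le\rho\le2\rho_l$, where $\rho_l=2^l/n\le1$. Their lengths in $u$ are at most $6t_k\rho_l^{-7}/n$. The suprema of $\phi^+-\phi^-$ on them add up to at most $C\rho_l^8$. They thus contribute at most $Ct_k\rho_l/n$ to $G=\int(\phi^+-\phi^-)$. The part $\rho<1/n$ contributes $33t_k/n^2$. Summing over $l\ge0$ gives $G\le At_k/n$, with an absolute constant $A$ that we now fix.

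If $G=0$, the integral is known. Otherwise draw $u$ with density $(\phi^+-\phi^-)/G$ and evaluate
\[
\int\phi^-+G\,\frac{\phi(u)-\phi^-(u)}{\phi^+(u)-\phi^-(u)} .
\]
This is an unbiased estimate of $\int\phi$ lying between $\int\phi^-$ and $\int\phi^+$. Consequently
\begin{equation}\label{theta}
\theta=\frac{y_k\{L(z)-x\}}{At_k}
\end{equation}
has tables. Its sign tells whether $(x,z)$ lies under the graph.

\subsubsection{A lower level that is certainly under the graph}

For an integer $r\ge1$ let $\Delta_k(r)=y_k(L_{k+r}-L_k)$. This is the integral over $(b_k,b_{k+r})$ of the nondecreasing function $y_k/J$, whose values there lie in $[1,2^r]$. We claim that $Cr$ evaluations give a deterministic number $\underline\Delta_k(r)$ with
\begin{equation}\label{cert}
\tfrac12\left[\min\{\Delta_k(r),t_k\}-3t_k/r\right]\le\underline\Delta_k(r)\le\Delta_k(r).
\end{equation}

Put $\delta=t_k2^{-r}/r$. Continue the bisection to find $p\in[b_k,b_k+\delta]$ with $J(p)\le y_k$. If $J(p)\le y_{k+r}$, then $\Delta_k(r)\le t_k/r$, and we take $\underline\Delta_k(r)=0$. Otherwise, bisection in $[p,p+t_k]$ finds $p'$ with $J(p')>y_{k+r}$ and $p'\ge\min(b_{k+r},p+t_k)-\delta$. The integral of $y_k/J$ over $[p,p']$ is then at least $\min\{\Delta_k(r),t_k\}-2t_k/r$.

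Let $\underline\Delta_k(r)$ be its lower Riemann sum with nodes $p'-2^{-i}(p'-p)$, $0\le i\le2r$, and $p'$. The term of each cell after the first is at least half the integral over the preceding cell. The integral over the last cell is at most $t_k2^{-r}\le t_k/r$. This proves (\ref{cert}).

For $t_k>0$, let $r_k$ be the first $r\in\{2,4,8,\ldots\}$ with $\underline\Delta_k(r)\ge At_k/r$. Put $r_k=\infty$ if there is none. Since $\Delta_k$ is nondecreasing, (\ref{cert}) gives
\begin{equation}\label{rk}
r_k\le C\{d+t_k/\Delta_k(d)\}\qquad\mbox{for every integer }d\ge1 .
\end{equation}

We {\em classify} a point of $B_k$ in stages $r=2,4,8,\ldots$\ At stage $r$, read table $r$. If its interval for $\theta$ excludes zero, stop and call the point {\em settled}. Otherwise compute $\underline\Delta_k(r)$, and if $r=r_k$, stop and call the point {\em doubtful}. This procedure is deterministic, and it stops whenever $\theta\ne0$.

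Let $D_r$ be the set of doubtful points in all the bands with $r_k=r$. Such a point has $|\theta|\le1/r$, so $x\le L_k+At_k/(y_kr)\le L_{k+r}$. Also $2^{-r-1}z\le y_{k+r}$. Therefore
\begin{equation}\label{safe}
(x,z)\in D_r\quad\Longrightarrow\quad x\le L(2^{-r-1}z).
\end{equation}

\subsubsection{The generator}

Repeat the following trial until $m$ values have been accepted.
\begin{enumerate}
\item Propose a point $(x,z)$ as above, and let $B_k$ be its box. If the attempt fails, the trial ends.
\item Classify the point. If it is settled, put $Z=\one\{\theta>0\}$ and $\varepsilon=0$. If it is doubtful, put $\varepsilon=4^{-r_k}$ and obtain $Z$ from Lemma~\ref{sign} with $r=r_k$ and $M=\max(mt_k,r_k)$.
\item Independently choose $r\in\{2,4,8,\ldots\}$ with probability $2^{1-r}$, and choose none with the remaining probability. Put $Y=1$ if $r$ is chosen and $(x,2^{r+1}z)\in D_r$. Otherwise put $Y=0$.
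\item Accept $x$ with probability $\{(1-Y)Z+\varepsilon\}/2$.
\end{enumerate}

In item 3, the point $(x,2^{r+1}z)$ lies in band $k'=k-r-1$, and we classify it only if it lies in $B_{k'}$. To decide this, run the bisection for $t_{k'}$. Abandon it if it has not stopped at a depth $j$ with $16\cdot2^{-j}\le xy_{k'}$. In that event $t_{k'}\le2^{-j}$, so the point is outside the box. Every trial therefore ends almost surely.

The number in item 4 lies in $[0,1]$ by (\ref{Z}). By (\ref{safe}), $Y$ can equal 1 only where $\E Z=1$, apart from a null set. Given $(x,z)$, the mean of $(1-Y)Z+\varepsilon$ is thus
\[
\one\{x<L(z)\}-\sum_r2^{1-r}\one_{D_r}(x,2^{r+1}z)+\sum_r4^{-r}\one_{D_r}(x,z).
\]
Every term vanishes almost everywhere outside the boxes. On integration over $z>0$ the two sums cancel, because $2^{1-r}2^{-r-1}=4^{-r}$. The first term integrates to $f(x)$. A trial therefore accepts a value in $dx$ with probability $f(x)\,dx/128$. The trials are independent and identically distributed, so the generator is exact for every nonincreasing $J$. It makes $128m$ trials on average.

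\subsubsection{The expected cost}

We store every value of $J$ that has been computed, which does not change the distribution of a trial. Suppose that a fixed computation is needed in one trial with probability $p$. By Wald's identity, it is needed at some time with probability at most $\min(1,128mp)$, and we pay for it only once.

Let $\lambda\ge1$ satisfy $\E|\log f(X)|\le\lambda$. We first show that
\begin{equation}\label{general}
\E N\le C\,\Psi(m,\lambda)+C\sum_{k:\,t_k>0}\Psi(mt_k,r_k).
\end{equation}

{\em Cost of finding the boxes.} Put $\bar v_k=\sum_{i\ge0}2^{-i}v_{k+i}$. We have $\sum_k|k|\phi_k(u)^{1/2}\le C\{1+|\log J(u)|\}$ and $f(X)=J(U)$. Hence
\begin{equation}\label{vsum}
\sum_k(|k|+\lambda)\bar v_k\le C\lambda,\qquad
\sum_k\bar v_k^{2/3}\le C\lambda^{1/3},\qquad
\sum_k\bar v_k^{3/5}\le C\lambda^{2/5}.
\end{equation}
The last two bounds follow from the first by H\"older's inequality.

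Let $p_{kj}$ be the probability that a trial runs the bisection for $t_k$ to depth $j\ge1$. By (\ref{tw}), item 1 contributes at most $\min\{v_k,(v_k2^{1-j})^{1/2}\}$. The point examined in item 3 has subprobability density at most $1/64$, and it lies in band $k$ with probability at most $\bar v_k$. It leads to depth $j$ only if $xy_k<2^{5-j}$. So item 3 contributes at most $\min(\bar v_k,2^{-j})$. Altogether,
\[
p_{kj}\le C\,\bar v_k^{1-\sigma}2^{-\sigma j}\qquad(0\le\sigma\le1/2).
\]

The depths with $2^j\le\min(m,\lambda)$ involve at most $\min(m,\lambda)\le C\Psi(m,\lambda)$ distinct points in all. If $m\le\lambda$, take $\sigma=1/3$ and note that $\sum_kp_{kj}\le2$. The other depths then cost at most
\[
Cm\sum_{2^j>m}\min\{1,(\lambda2^{-j})^{1/3}\}\le Cm\{1+\log(\lambda/m)\}.
\]
If $m>\lambda$, take $\sigma=1/10$ and use $\min(1,t)\le t^{2/3}$. The other depths then cost at most
\[
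Cm^{2/3}\sum_{2^j>\lambda}2^{-j/15}\sum_k\bar v_k^{3/5}\le Cm^{2/3}\lambda^{1/3}.
\]
By (\ref{psi}), this gives the first term of (\ref{general}).

{\em Cost within band $k$.} By (\ref{theta}), the expected number of points classified in $B_k$ with $\theta$ in $d\theta$ is at most $Cmt_k\,d\theta$. Stage $r$ requires $|\theta|\le C/r$, so it is needed with probability at most $\min(1,Cmt_k/r)$. Classification therefore costs at most
\[
C\sum_{r=2,4,\ldots,r_k}\min(r,mt_k)\le C\,\Psi(mt_k,r_k).
\]
If $mt_k\le r_k$, the stored table required by Lemma~\ref{sign} is table $r_k$, which has already been read. Otherwise it costs at most $C(mt_k)^{2/3}r_k^{1/3}$. The remaining work of that lemma costs at most $Cmt_k\{r_k/\max(mt_k,r_k)\}^{1/3}$. Both amounts are at most $C\Psi(mt_k,r_k)$, which proves (\ref{general}).

{\em Sum over the bands.} Suppose now that $\lambda=1+\Lambda(J)$ is finite. Multiplying $J$ by a power of two only shifts the index $k$ and rescales $x$, so we may assume $1/2<\sup f\le1$. Then $\E|\log f(X)|\le\E\log\{1/f(2X)\}\le\lambda$. Since $\sum_kt_k\le4$, Jensen's inequality gives
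\[
\sum_k\Psi(mt_k,r_k)\le4m\log\Big(1+m^{-1/3}\sum_kt_k^{2/3}r_k^{1/3}\Big).
\]
It remains to prove that
\begin{equation}\label{key}
\sum_kt_k^{2/3}r_k^{1/3}\le C\lambda^{1/3}.
\end{equation}

As $\Lambda$ is finite, the support is unbounded and $L_k\to\infty$. Let $\gamma=2^{1/3}$, and for $i\in\mathbb Z$ put
\[
K_i=\min\{k:L_k\ge\gamma^i\}\ge1,\qquad d_i=K_{i+2}-K_i,\qquad e_i=\gamma^i2^{-K_i}.
\]
For $\gamma^{i-1}<x<\gamma^i$ we have $f(x)>2^{-K_i}$ and $f(2x)\le2^{1-K_{i+2}}$. Integration over these intervals gives
\begin{equation}\label{esum}
\sum_ie_i(K_{i+2}+\lambda)\le C\lambda .
\end{equation}

Every $k$ with $t_k>0$ belongs to one group $K_i\le k<K_{i+1}$. There $L_k<\gamma^{i+1}$, so $w_k\le\gamma e_i2^{K_i-k}$ and $\Delta_k(d_i)\ge(\gamma-1)w_k$. From (\ref{rk}) and (\ref{tw}),
\[
t_k^{2/3}r_k^{1/3}\le C\,t_k^{2/3}d_i^{1/3}+C\,t_kw_k^{-1/3}\le C(v_kw_kd_i)^{1/3}+Cv_k^{2/3}.
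\]
The last terms add up to at most $C\lambda^{1/3}$ by (\ref{vsum}). Let $V_i$ be the sum of the $v_k$ in group $i$. The first terms in that group add up to at most $C(V_ie_id_i)^{1/3}$. Moreover,
\[
V_ie_id_i=V_i(K_i+\lambda)\cdot e_i(K_{i+2}+\lambda)\cdot\Big(\frac1{K_i+\lambda}-\frac1{K_{i+2}+\lambda}\Big).
\]
The sums over $i$ of the three factors are at most $C\lambda$, $C\lambda$ and $2/\lambda$, by (\ref{vsum}), (\ref{esum}) and telescoping. H\"older's inequality gives (\ref{key}). This completes the proof of Theorem~\ref{main}(a).

\subsection{Optimality in the unimodal case}\label{lower}

Take $F_0=0$, let $\lambda$ be large, and put $\eta=e^{-\lambda/2}$. Define $q_0=1/J_0$ by
\[
q_0(u)=\begin{cases}1+2u,&0<u\le1/2,\\ 2,&1/2<u\le1-\eta,\\ 1/(1-u),&1-\eta<u<1.\end{cases}
\]
Divide $(0,1/2]$ into $n$ equal cells. For $\xi\in\{0,1\}^n$, obtain $q_\xi$ by replacing $q_0$ with its infimum on each cell with $\xi_i=1$. Then $J_\xi=1/q_\xi$ is nonincreasing. Its density has a large downward jump at
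\[
x_\xi=x_0-\frac{|\xi|}{4n^2},\qquad x_0=\frac74-2\eta,\qquad |\xi|=\sum_i\xi_i .
\]
The density lies in $[1/2,1]$ before this point and equals $\eta e^{-(x-x_\xi)}$ after it. Hence $\Lambda(J_\xi)\le\lambda/2+2\E X\le\lambda$ for large $\lambda$. Consider any generator that is exact for all these functions.

\subsubsection{Case I: $m\le\lambda/4$}

Let $m\le n\le\lambda/2$ and $W=(x_0-1/(8n),x_0)$. Under $J_0$, some output falls in $W$ with probability at least $1-e^{-m/(16n)}\ge m/(32n)$.

Suppose that this happens with $N\le n/2$, and let $\xi$ mark the cells that were not examined. With the same random numbers, the generator behaves identically under $J_\xi$. Since $|\xi|\ge n/2$, the interval $W$ lies beyond $x_\xi$. For each fixed $\xi$ of this kind, exactness bounds the probability of an output in $W$ by $m\eta/(8n)$. There are at most $2^n$ choices of $\xi$, and $2^n\eta\le1/8$ for large $\lambda$. Thus, under $J_0$,
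\begin{equation}\label{tail}
P(N>n/2)\ge\frac m{32n}-\frac{2^nm\eta}{8n}\ge\frac m{64n}.
\end{equation}
Summing over $n$ gives $\E N\ge cm\log\{\lambda/(2m)\}\ge c\,\Psi(m,\lambda)$.

If we take $\eta=0$ instead, then $\Lambda(J_0)=\infty$ and (\ref{tail}) holds for every $n\ge m$. This proves Theorem~\ref{main}(c).

The same functions show why certain decisions are too expensive, even for $\eta>0$. Under $J_0$, a point with $x\in W$ and $\eta<z<1/2$ cannot be certified to lie under the graph with at most $n/2$ evaluations. These points have area of order $1/n$ for every $n$. A rejection method that certifies its accepted point therefore has infinite expected cost, although $\Lambda(J_0)$ is finite.

\subsubsection{Case II: $m>\lambda/4$}

If $m<64\lambda$, keep only $\lfloor\lambda/4\rfloor$ outputs. Case I gives $\E N\ge c\lambda\ge c\,\Psi(m,\lambda)$.

If $m\ge64\lambda$, put $n=\lceil m^{2/3}\lambda^{1/3}\rceil$ and $\epsilon=(\lambda/n)^{1/2}\le1/4$. Let the $\xi_i$ be independent, with mean $1/2$ under $P$ and mean $1/2+\epsilon$ under $P'$. Let $O$ be the event that some output falls in
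\[
W=\{x_0-t/(4n):\ 1/2<t<1/2+\epsilon/2\}.
\]
The length of $W$ lies between $1/(24m)$ and $1/(8m)$. Under $P$, the interval lies before $x_\xi$ with probability at least $1/2$, so $P(O)\ge1/100$. Under $P'$, Hoeffding's inequality places it beyond $x_\xi$ except with probability at most $e^{-\lambda/2}$, so $P'(O)\le2e^{-\lambda/2}$. The Kullback--Leibler divergence between the two distributions of the output is therefore at least
\[
P(O)\log\{1/P'(O)\}-\log2\ge c\lambda .
\]

Reveal $\xi_i$ to the generator when it first examines cell $i$. Each revealed bit adds $-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$ to the divergence. By the chain rule, the divergence of the outputs is at most $4\epsilon^2\E_PN$. Hence $\E_PN\ge c\lambda/\epsilon^2=cn$, and some $J_\xi$ costs at least this much. This proves Theorem~\ref{main}(b).

\subsection{The case without a shape constraint}

We now prove Theorem~\ref{holder}. Put $\beta=s(s+1/2)$, so that $\beta=1$ exactly when $s=s_*$. This exponent arises because $n$ random evaluations locate the solution to order $n^{-s-1/2}$, while a shift of size $\delta$ changes the density by order $\delta^s$.

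\subsubsection{Case III: $s>s_*$}

Let $\tau(x)=\log\{F(x)/(1-F(x))\}$, $u(t)=1/(1+e^{-t})$ and $\zeta(t)=1/a(u(t))$. Then $x=\int_0^{\tau(x)}\zeta$ with $1/2\le\zeta\le2$. Hence $|x|/2\le|\tau(x)|\le2|x|$, and
\[
\ell(x):=e^{-2|x|}/8\ \le\ f(x)\ \le\ 2e^{-|x|/2}=:H(x).
\]
Draw $x$ with density $H/8$, draw $z$ uniformly on $(\ell(x),H(x))$, and put $\theta=\{f(x)-z\}/H(x)$. Given $x$, the density of $\theta$ is at most 2. We construct a test for its sign, taking $x>0$ by symmetry.

Divide $[0,2x]$ into $n$ equal cells. On each cell replace $\zeta$ by its value at an independent uniform point. Call the resulting step function $\hat\zeta$, and solve $\int_0^{\hat\tau}\hat\zeta=x$. Then $x/2\le\hat\tau\le2x$ and
\[
|\hat\tau-\tau(x)|\le2\Big|\int_0^{\tau(x)}(\hat\zeta-\zeta)\Big| .
\]
The complete cells contribute independent centered terms of size at most $C(x/n)^{1+s}$. The incomplete cell obeys the same bound. So the root mean square error of $\hat\tau$ is at most $Cx^{1+s}n^{-s-1/2}$.

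On $t\ge x/2$, the function $J(u(t))/H(x)$ is H\"older continuous with exponent $s$ and a constant independent of $x$. Thus $C(1+x)^22^{j/\beta}$ evaluations estimate $\theta$ within $2^{-j}$ with probability at least $3/4$. The median of $Cj$ independent estimates fails to do so with probability at most $2^{-j-5}$.

Compute these medians for $j=1,2,\ldots$, and report the sign of the first one whose modulus exceeds $2^{-j}$. The error probability is at most $1/32$. Stage $j+1$ is reached only if stage $j$ fails or $|\theta|\le2^{1-j}$. Averaged over $z$, the test therefore costs at most
\[
C(1+|x|)^2\sum_{j\ge1}j\,2^{j/\beta-j}\le C(1+|x|)^2 ,
\]
because $\beta>1$.

Apply Lemma~\ref{debias} with the least $r$ such that $4^{-r}\le\ell(x)/H(x)$. Then $r\le C(1+|x|)$. Accept $x$ with probability
\[
\frac{\ell(x)+\{H(x)-\ell(x)\}Z}{2H(x)}\in[0,1].
\]
Given $x$, this has mean $f(x)/\{2H(x)\}$. The method is therefore exact and takes 16 trials on average. Each trial costs at most $C\int(1+|x|)^3H(x)\,dx<\infty$ on average, uniformly over $\mathcal H_s$.

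\subsubsection{Case IV: $s\le s_*$}

The classes grow as $s$ decreases, so we may take $s=s_*$. The idea is that the output of a fast generator cannot oscillate quickly with the average of many hidden signs. Related links between running time and smoothness are known for Bernoulli factories ({\sc Nacu} and {\sc Peres}, 2005; {\sc Holtz} et al., 2011).

For a small fixed $\eta>0$ and $i\ge1$, put $M_i=2^i$ and $\delta_i=\eta M_i^{-s-1/2}$. Let $\chi$ be smooth, supported in $[2,7]$ and equal to 1 on $[3,6]$. Define
\[
f_*(x)=\frac{e^{-x}}{(1+e^{-x})^2}+\eta\,\frac{d}{dx}\Big\{\chi(x)\sum_i\delta_i^{1+s}\sin(x/\delta_i)\Big\}.
\]
For small $\eta$ this is a density, and its cumulative is logistic outside $[2,7]$. Let $J_*$ be its density-quantile function.

For each $i$, divide $[1/2,3/4]$ into $M_i$ equal cells. On each cell add to $1/J_*$ a triangular bump of area $\eta M_i^{-s-1}$, multiplied by an independent fair sign. Call the result $1/J$. Both perturbations have H\"older norm at most $C\eta$. Indeed, $\sum_i\epsilon_i^s\min(1,t/\epsilon_i)\le Ct^s$ when $\epsilon_i=\delta_i$ or $\epsilon_i=1/M_i$, since $0<s<1$. They are confined to compact sets on which the logistic density is bounded below. Hence, for small $\eta$, we have $J\in\mathcal H_s$ for all choices of signs.

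Let $\Sigma_i$ be the sum of the signs at level $i$, divided by $M_i^{1/2}$. The bumps translate the part of the distribution above the upper quartile by $T=\sum_i\delta_i\Sigma_i$, and $|T|\le1$ for small $\eta$. In particular $f(x)=f_*(x-T)$ on $[4,5]$.

Fix a smooth probability density $\chi_1$ supported in $[4,5]$, and put
\[
\psi_i(x)=\chi_1(x)\sin\{(x-T+\delta_i\Sigma_i)/\delta_i\}.
\]
This function does not depend on the signs at level $i$. For the output $X$ of an exact generator,
\begin{equation}\label{osc}
\E\{\psi_i(X)\mid J\}=\tfrac12\eta\,\delta_i^s\sin\Sigma_i+O(\delta_i),
\end{equation}
uniformly in the signs. To see this, note that $f(x)$ on $[4,5]$ is a shifted logistic density plus $\eta\sum_l\delta_l^s\cos\{(x-T)/\delta_l\}$. Expand the products of sines and cosines. Every term except the one displayed has frequency at least $1/(2\delta_i)$. One integration by parts, with $\sum_l\delta_l^s<\infty$, gives the error term.

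Now condition on the signs at the other levels and on the random numbers of the generator. Reveal the signs at level $i$ in the order in which their cells are first examined. Reveal the remaining ones after the generator stops. Their partial sums $S_l$ form a simple random walk, and $P_l=S_l^3-3lS_l$ is a martingale. The output is determined at a stopping time $n\le\min(N,M_i)$. We use optional stopping and the inequality $\E|S_n|^3\le C\,\E n^{3/2}$ ({\sc Burkholder}, 1973). After removing the conditioning, they give
\[
|\E\{\psi_i(X)P_{M_i}\}|=|\E\{\psi_i(X)P_n\}|\le C\,\E\min(N,M_i)^{3/2}.
\]

On the other hand, $P_{M_i}=M_i^{3/2}(\Sigma_i^3-3\Sigma_i)$. The central limit theorem and the bound $\E\Sigma_i^4\le3$ give
\[
\E\{(\Sigma_i^3-3\Sigma_i)\sin\Sigma_i\}\longrightarrow-e^{-1/2}.
\]
We have $\delta_i=o(\delta_i^s)$, and $\delta_i^s=\eta^s/M_i$ because $\beta=1$. So (\ref{osc}) implies, for all large $i$,
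\[
\E\left\{M_i\min(1,N/M_i)^{3/2}\right\}\ge c .
\]
The sum over $i$ of the quantities in braces is at most $CN$. Hence $\E N=\infty$ for the random $J$, and the expected cost cannot be bounded on $\mathcal H_s$. This completes the proof of Theorem~\ref{holder}.

\section{Applications}

\subsection{Exact samples from S-distributions}

Let $J(F)=\alpha(F^g-F^h)$. The mode is at $F_0=(g/h)^{1/(h-g)}$ if $g>0$, and at $F_0=0$ if $g\le0$. With this initial condition, the generator is exact for every parameter set. It treats the generic and nongeneric cases of {\sc Hern\'andez-Bermejo} and {\sc Sorribas} (2001) alike. In this subsection the constants may depend on the parameters.

If $g\ge1$ or $g=0$, the density is bounded and each tail is exponential or a power. Then $\Lambda$ is finite, and $m$ variates cost $O(m^{2/3})$ evaluations.

For the other values of $g$, we have $\Lambda=\infty$, because the left tail ends at a finite point or the density is unbounded. The bound (\ref{general}) still applies, since $\E|\log J(U)|<\infty$. On each side of the mode, $J$ is continuous, strictly monotone and asymptotic to a power or a constant at each end. For the bands with $t_k>0$, this gives
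\[
t_k\le v_k\le Ce^{-c|k|},\qquad \Delta_k(1)\ge b_{k+1}-b_k\ge ce^{-C|k|}.
\]
By (\ref{rk}), $r_k\le Ce^{C|k|}$. The series in (\ref{general}) therefore converges, and it is $o(m)$ by dominated convergence. Thus every S-distribution has finite expected cost, and the cost per variate tends to zero.

\subsection{Comparison with a density given as a function of $X$}

It is natural to expect that evaluating $f(x)$ directly is always more useful than evaluating $J$. A standard search argument, in the spirit of {\sc Chewi} et al.\ (2021), shows that this is not so. We include it only to put Theorem~\ref{main} in context.

For large $\lambda$, let $R=\lambda/2$ and $p_0(x)=R^{-1}\min(1,1/x,e^R/x^2)$ on $x>0$. For $1\le i\le R/\log R$, raise $p_0$ to the constant $R^{-i}$ on $I_i=(R^{i-1},R^i)$. The resulting functions are nonincreasing and have the same integral $\mu\le3$. After division by $\mu$, the $i$th one is a density with $\Lambda\le R+C\le\lambda$ that gives $I_i$ probability at least $1/4$.

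Run a generator on the function $p_0/\mu$ for at most $n$ evaluations. The evaluation points and the output, if any, meet at most $n+1$ of the disjoint intervals. For $n\le c\lambda/\log\lambda$, some $I_i$ is met with probability at most $1/8$. Under the $i$th density the generator behaves in the same way until it meets $I_i$, so exactness forces $P(N>n)\ge1/8$. One variate thus needs at least $c\lambda/\log\lambda$ evaluations of $f$ in the worst case, whereas $C\log\lambda$ evaluations of $J$ suffice.

\section{Discussion}

For exact simulation, the price of defining a unimodal distribution by (\ref{ode}) can now be stated precisely. When the initial condition is at the mode and $\Lambda\le\lambda$ for a large $\lambda$, it is of order $\Psi(m,\lambda)$ evaluations in the worst case. No analytical solution is needed, so the form of $J$ can be chosen on modeling grounds alone. Without unimodality, the H\"older perturbations of the logistic equation can be sampled at bounded expected cost exactly when $s(s+1/2)>1$.

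These results have three limitations. First, they count evaluations of $J$ in exact arithmetic. They say nothing about rounding, and the other operations necessarily grow at least linearly with $m$. Second, the constants have not been optimized and the generators have not been implemented. For an ordinary S-distribution at machine precision, the quantile formula should remain the more convenient method. Third, Theorem~\ref{main} requires the initial condition to be at the mode. Prescribing the median instead translates the distribution by an unknown integral of $1/J$, and we have not determined the optimal cost of that problem.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

{\sc Aksenov, S. V.} and {\sc Savageau, M. A.}, 2001: Statistical inference and modeling with the S distribution. arXiv:physics/0112046.

{\sc Bakhvalov, N. S.}, 1959: On the approximate calculation of multiple integrals (in Russian). {\em Vestnik Moskov. Univ.} {\bf 4}:3--18.

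{\sc Burkholder, D. L.}, 1973: Distribution function inequalities for martingales. {\em Ann. Probab.} {\bf 1}:19--42.

{\sc Chewi, S., Gerber, P., Lu, C., Le Gouic, T.} and {\sc Rigollet, P.}, 2021: Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166.

{\sc Devroye, L.}, 1986: {\em Non-Uniform Random Variate Generation.} Springer, New York.

{\sc Hern\'andez-Bermejo, B.} and {\sc Sorribas, A.}, 2001: Analytical quantile solution for the S-distribution, random number generation and statistical data modeling. {\em Biom. J.} {\bf 43}. arXiv:1910.05087.

{\sc Hoeffding, W.}, 1963: Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.} {\bf 58}:13--30.

{\sc Holtz, O., Nazarov, F.} and {\sc Peres, Y.}, 2011: New coins from old, smoothly. {\em Constr. Approx.} {\bf 33}:331--363.

{\sc H\"ormann, W., Leydold, J.} and {\sc Derflinger, G.}, 2004: {\em Automatic Nonuniform Random Variate Generation.} Springer, Berlin.

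{\sc Huber, M.}, 2016: Nearly optimal Bernoulli factories for linear functions. {\em Combin. Probab. Comput.} {\bf 25}:577--591. arXiv:1308.1562.

{\sc Keane, M. S.} and {\sc O'Brien, G. L.}, 1994: A Bernoulli factory. {\em ACM Trans. Model. Comput. Simul.} {\bf 4}:213--219.

{\sc {\L}atuszy\'nski, K., Kosmidis, I., Papaspiliopoulos, O.} and {\sc Roberts, G. O.}, 2011: Simulating events of unknown probabilities via reverse time martingales. {\em Random Structures Algorithms} {\bf 38}:441--452.

{\sc Mui\~no, J. M., Voit, E. O.} and {\sc Sorribas, A.}, 2006: GS-distributions: a new family of distributions for continuous unimodal variables. {\em Comput. Statist. Data Anal.} {\bf 50}:2769--2798.

{\sc Nacu, \c S.} and {\sc Peres, Y.}, 2005: Fast simulation of new coins from old. {\em Ann. Appl. Probab.} {\bf 15}:93--115.

{\sc Novak, E.}, 1992: Quadrature formulas for monotone functions. {\em Proc. Amer. Math. Soc.} {\bf 115}:59--68.

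{\sc Paes Leme, R.} and {\sc Niazadeh, R.}, 2026: Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223.

{\sc Parzen, E.}, 1979: Nonparametric statistical data modeling. {\em J. Amer. Statist. Assoc.} {\bf 74}:105--121.

{\sc Rhee, C.-H.} and {\sc Glynn, P. W.}, 2015: Unbiased estimation with square root convergence for SDE models. {\em Oper. Res.} {\bf 63}:1026--1043.

{\sc Voit, E. O.}, 1992: The S-distribution: a tool for approximation and classification of univariate, unimodal probability distributions. {\em Biom. J.} {\bf 34}:855--878.

{\sc Voit, E. O.} and {\sc Schwacke, L. H.}, 2000: Random number generation from right-skewed, symmetric, and left-skewed distributions. {\em Risk Analysis} {\bf 20}.

\endgroup
\end{document}
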